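\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\RS}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\Rad}{\mathfrak R_n}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{On Koopman Operators over Ridge Spaces:\\ Rigidity and Sharp Generalization Bounds for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Koopman-based generalization bound needs a function space on which the layers of a network act boundedly. The Brownian integral space, which consists of superpositions of ridge functions, has been proposed for this role because it requires only one derivative. This paper determines what such spaces can deliver. It first proves a theorem of Beurling--Helson type: a map that acts by composition on the Brownian space, the Barron space, or one of their higher-order analogues is affine or has rank at most one. No smoothness or invertibility is assumed. It then finds, up to logarithms, the worst-case Rademacher complexity of well-conditioned networks of unlimited depth with bi-Lipschitz activations. For square weights in dimension $d\ge2$ and a Brownian head, the rate is $n^{-d/(4d-4)}$. For heads whose ridge profiles have a derivative in $L^p$, a layerwise product bound of order $n^{-1/2}$ holds if $p>d$ and fails if $p<d$.

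\medskip\noindent\textbf{Keywords:} Deep learning $\cdot$ Generalization bounds $\cdot$ Koopman operators $\cdot$ Barron spaces.
\end{abstract}

\section{Introduction}\label{sec1}
Norm-based generalization bounds favor weight matrices of low rank. To account for networks with full-rank weights, Hashimoto et al.\ \cite{H24} wrote a network as a product of Koopman operators applied to a final transformation, the \emph{head}, and multiplied their norms on a Sobolev space. This requires more than $d/2$ derivatives of the head and of the activations. Mohammadigohari et al.\ \cite{M25} extended the method to several tasks and proposed to replace the Sobolev space by the Brownian integral space of Follain and Bach \cite{FB}. In \cite[Remark 2(i)]{M25} they announce, without proof, that an activation acts on this space with a norm controlled by first derivatives. They deduce a Rademacher bound that involves only first derivatives. A later paper \cite{M26} proves a Brownian bound in dimension one.

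Two questions remain in dimension $d\ge2$. Which maps act boundedly on a space of ridge superpositions? And does the announced generalization bound hold, by this or any other argument? We answer both. Our \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{Rigidity.} On the Brownian space, the ReLU and ReLU$^k$ variation spaces, and all ridge spaces with $W^{k,p}$ profiles except $W^{1,1}$, a map that acts by composition is affine or has rank at most one (Theorem~\ref{rigid}). This holds on every convex domain. For the Brownian space on $\R^d$ we list all bounded Koopman operators and their norms (Corollary~\ref{brown}). The only nonlinear ones come from one-dimensional maps.

\item \textbf{Sharp bounds at unlimited depth.} We determine the Rademacher complexity, up to logarithms, when the product of the condition numbers of the layers is bounded (Theorem~\ref{rate}). With a Brownian head the rate is $n^{-d/(4d-4)}$ for invertible weights and $n^{-(d+1)/(4d)}$ for injective weights that increase the width. In particular, the announced bound fails for $d\ge3$.

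\item \textbf{A first-derivative Koopman theory.} We construct a space that contains the ridge functions with $W^{1,p}$ profiles, has complexity $O(n^{-1/2})$, and admits layerwise bounds in terms of Lipschitz constants and condition numbers. It exists for $p>d$, and no such space exists for $p<d$ (Corollary~\ref{space}).
\end{itemize}

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} fixes the setting. Section~\ref{sec4} contains the results and their proofs, and Section~\ref{sec5} concludes.

\section{Related Works}\label{sec2}
\textbf{Koopman-based bounds:} The Sobolev bounds of \cite{H24,M25} need smooth activations. The $L^2$ framework of \cite{H25} admits the leaky ReLU, but it bounds a smoothed model, with a constant that diverges as the smoothing is removed. The Brownian theorem of \cite{M26} is one-dimensional. Brownian heads on ReLU representations are also studied in \cite{MM}. For ReLU residual networks with a linear head, depth-independent bounds of order $n^{-1/2}$ appear in \cite{EMW}. Our heads are only H\"older continuous, so contraction inequalities do not apply to them.

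\smallskip\noindent\textbf{Rigidity of composition operators:} Beurling and Helson \cite{BH} showed that only affine changes of variable preserve the Fourier algebra. Ikeda, Ishikawa and Sawano \cite{IIS} proved an analogue for RKHSs of certain analytic kernels. The closest result is due to E and Wojtowytsch \cite{EW}: the only $C^1$-diffeomorphisms that preserve the ReLU Barron space are affine. They use the flatness of the singular set of a Barron function, and Lemma~\ref{pone} adapts that idea to arbitrary maps. For $p>1$, which includes the Brownian space, the top derivative has no singular part, and we use a different argument.

\smallskip\noindent\textbf{Entropy and discrepancy:} Our covering argument combines Maurey's sampling method \cite{Pi}, randomized descriptions of networks as in \cite{DG}, and spanning trees crossed by few hyperplanes as in \cite{CW}. The exponent in our lower bound is the one from half-space discrepancy \cite{Al}. It also governs the entropy of shallow threshold networks \cite{SX}.

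\section{Preliminaries}\label{sec3}
\subsection{Notation}
Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\Hd$ for surface measure, $\nabla^kf$ for the tensor of $k$-th derivatives, and $J_\phi$ for the Jacobian matrix. The Koopman operator of a map $\phi$ is $\K_\phi g=g\circ\phi$.

\subsection{Rademacher complexity}
For a class $\F$ of real functions on $\X=[0,1]^d$ and independent uniform signs $\varepsilon_i$, set
\[
\Rad(\F)=\sup_{x_1,\dots,x_n\in\X}\E\sup_{f\in\F}\frac1n\Big|\sum_{i=1}^n\varepsilon_if(x_i)\Big|.
\]
Koopman-based bounds hold for every sample, so they are bounds on this quantity.

A set $S$ is \emph{$\delta$-shattered} if there are levels $s(x)$ such that, for each sign pattern $\varepsilon$ on $S$, some $f\in\F$ satisfies $\varepsilon(x)(f(x)-s(x))\ge\delta$ on $S$. Let $\fat_\delta(\F)$ be the largest size of such a set. Let $\mathcal N_2(\F,\delta)$ be the supremum of the $L^2(\mu)$ covering numbers over probability measures $\mu$. For classes bounded by $1$, Mendelson and Vershynin \cite[Theorem 1]{MV} proved that, with absolute constants,
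\begin{equation}\label{mv}
\log\mathcal N_2(\F,\delta)\le C\fat_{c\delta}(\F)\log(2/\delta),\qquad 0<\delta<1.
\end{equation}
For symmetric classes, Dudley's inequality gives
\begin{equation}\label{dudley}
\Rad(\F)\le\inf_{\alpha>0}\Big(4\alpha+\frac{12}{\sqrt n}\int_\alpha^\infty\sqrt{\log\mathcal N_2(\F,\gamma)}\,d\gamma\Big).
\end{equation}

\subsection{Ridge spaces}
\begin{definition}[Ridge space]
Let $\Omega\subset\R^d$ be open and convex, $k\ge1$ an integer, and $1\le p\le\infty$. An \emph{atom} is a function $g(w\cdot x)+P(x)$, where $|w|=1$, $\|g^{(k)}\|_{L^p(\R)}\le1$, and $P$ is a polynomial of degree less than $k$. The unit ball of $\RS^{k,p}(\Omega)$ is the closed convex hull of the atoms under locally uniform convergence. Its gauge is the seminorm $\|\cdot\|_{k,p}$.
\end{definition}

The space $\RS^{1,2}$ is the Brownian integral space of \cite{FB,M25}, with constants adjoined. On bounded domains, $\RS^{2,1}$ is the ReLU Barron space and $\RS^{k+1,1}$ is the ReLU$^k$ variation space \cite{EMW,SX}.

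Let $U$ be bounded, open and convex. Define its sections and the Radon transform by
\[
H_{w,t}=\{x\in U:w\cdot x=t\},\qquad R_w\eta(t)=\int_{H_{w,t}}\eta\,d\Hd .
\]
An atom has $k$-th derivative $g^{(k)}(w\cdot x)w^{\otimes k}$. Modulo polynomials, the atoms are bounded in $W^{k-1,\infty}(U)\cap W^{k,p}(U)$. Passing to weak limits shows that every $f\in\RS^{k,p}(U)$ lies in $W^{k-1,\infty}(U)$ and has the following property. If $p>1$, then $f\in W^{k,p}(U)$, and for bounded tensor fields $Z$,
\begin{equation}\label{dual}
\Big|\int_U\nabla^kf\cdot Z\Big|\le C\|f\|_{k,p}\sup_{|w|=1}\|R_w(w^{\otimes k}\cdot Z)\|_{L^q},
\end{equation}
where $q<\infty$ is the larger of $2$ and the conjugate exponent of $p$. If $p=1$, there is a finite signed measure $\mu$ with
\begin{equation}\label{rep}
\nabla^kf=\int w^{\otimes k}\,\Hd|_{H_{w,t}}\,d\mu(w,t).
\end{equation}
For $(k,p)\ne(1,1)$, $h\in\RS^{k,p}(U)$ and $g\in C^k(\R)$, the chain rule reads
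\begin{equation}\label{chain}
\nabla^k(g\circ h)=g^{(k)}(h)(\nabla h)^{\otimes k}+\sum_{l=1}^{k-1}g^{(l)}(h)Q_l .
\end{equation}
Here $Q_1=\nabla^kh$, and the other $Q_l$ are bounded functions that depend only on $h$.

\subsection{Problem Setup}
As in \cite{H24,M25}, we consider networks $f=g\circ\phi$ with
\[
\phi=b_L\circ W_L\circ\sigma_{L-1}\circ\dots\circ\sigma_1\circ b_1\circ W_1 ,
\]
where:
\begin{itemize}
\item $W_l\in\R^{d_l\times d_{l-1}}$ is injective, and $d=d_0\le\dots\le d_L=D$. Its condition number $\kappa(W_l)$ is the ratio of its extreme singular values.
\item $b_l$ is an arbitrary shift.
\item $\sigma_l$ applies an increasing bi-Lipschitz function to each coordinate. These functions may differ between neurons and may be learned. We put $\kappa(\sigma_l)=\Lip(\sigma_l)\Lip(\sigma_l^{-1})$.
\end{itemize}
The \emph{scale} and the \emph{distortion} of the network are
\[
A(\phi)=\prod_l\|W_l\|\prod_l\Lip(\sigma_l),\qquad \Lambda(\phi)=\prod_l\kappa(W_l)\prod_l\kappa(\sigma_l).
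\]
We study the following class on $\X$, in which the depth $L$ is unrestricted:
\[
\F_p(A,\Lambda)=\big\{g\circ\phi-g(\phi(0)):\ \|g\|_{\RS^{1,p}(\R^D)}\le1,\ A(\phi)\le A,\ \Lambda(\phi)\le\Lambda\big\}.
\]

\section{Koopman Operators and Rademacher Complexity on Ridge Spaces}\label{sec4}
\subsection{Rigidity of Koopman operators}
We begin with scalar maps. In the next four lemmas, $U$ is bounded, open and convex, $h$ is continuous on $\overline U$, and $I$ is a compact interval containing its range. The goal is the following property.

\begin{definition}[Laminated function]
A continuous $h\in W^{1,1}(U)$ is \emph{laminated} if, for almost every $x$ with $v=\nabla h(x)\ne0$:
\begin{enumerate}[(a)]
\item $h$ is constant on $(x+v^\perp)\cap U$;
\item for a dense set of points $y$ in this section, $|h(y+tv)-h(y)|/|t|\to|v|^2$ along some sequence $t\to0$.
\end{enumerate}
\end{definition}

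\begin{lemma}\label{osc}
Let $h\in W^{1,1}(U)$ and $\eta\in L^1(U)$, and let $|j|\to\infty$. If $\eta$ vanishes on $\{\nabla h=0\}$, then $\int\eta e^{ijh}\to0$. If $\eta$ vanishes on $\{\nabla h\in\R w\}$, then $\|R_w(\eta e^{ijh})\|_{L^1}\to0$.
\end{lemma}
\begin{proof}
The gradient of a Sobolev function vanishes almost everywhere on the preimage of a null set \cite[Theorem 6.19]{LL}. So the image of $\eta\,dx$ under $h$ is absolutely continuous, and the first claim is the Riemann--Lebesgue lemma. On almost every section $H_{w,t}$, the restriction of $h$ is a Sobolev function whose gradient is the tangential part of $\nabla h$. Apply the first claim there and use dominated convergence in $t$.
\end{proof}

The next lemma is the main step. Its hypothesis concerns each direction separately, whereas \eqref{dual} requires control of all directions at once.

\begin{lemma}\label{key}
Let $p>1$, and suppose $g\circ h\in\RS^{k,p}(U)$ for every $g\in C^k(I)$. Let $Z_j$ be uniformly bounded tensor fields that tend to $0$ weak$^*$. Suppose that, for each unit vector $w$, the functions $z_j^w=R_w(w^{\otimes k}\cdot Z_j)$ tend to $0$ in $L^1$. Then
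\[
\sup_{G\in C(I),\ |G|\le1}\Big|\int_UG(h)(\nabla h)^{\otimes k}\cdot Z_j\Big|\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
It suffices to treat real $G$ and $Z_j$. Let $g$ be the $k$-fold integral of $G$ from an endpoint of $I$, and put $TG=\nabla^k(g\circ h)$. The seminorm $G\mapsto\|g\circ h\|_{k,p}$ is finite and lower semicontinuous on $C(I)$, hence bounded by Baire's theorem. By \eqref{dual},
\begin{equation}\label{T}
|\langle TG,Z\rangle|\le C\|G\|_\infty\sup_w\|R_w(w^{\otimes k}\cdot Z)\|_q .
\end{equation}
By Arzel\`a--Ascoli, the sum in \eqref{chain} stays in a compact subset of $L^1$ when $|G|\le1$. Its pairing with $Z_j$ therefore tends to $0$ uniformly. So, if the lemma fails, we may pass to a subsequence and find $|G_j|\le1$ with $\langle TG_j,Z_j\rangle\ge c>0$.

Fix $\delta>0$. All $z_j^w$ are uniformly bounded and supported in one interval. Let $\Pi_n$ be the conditional expectation onto the $n$-th dyadic partition of that interval. We use two facts.
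\begin{itemize}
\item For fixed $j$, the map $w\mapsto z_j^w\in L^q$ is continuous. This is clear for continuous compactly supported fields, and $R_w$ is uniformly bounded on $L^q(U)$. Hence $\sup_w\|z_j^w-\Pi_nz_j^w\|_q\to0$ as $n\to\infty$.
\item For fixed $n$, we have $\sup_w\|\Pi_nz_j^w\|_q\to0$ as $j\to\infty$. Indeed, for each interval $J$ the fields $\mathbf 1_J(w\cdot x)w^{\otimes k}$ form a compact subset of $L^1(U)$.
\end{itemize}
Using them alternately, we pass to a further subsequence and find $n_0<n_1<\cdots$ with
\[
\sup_w\|z_j^w-(\Pi_{n_j}-\Pi_{n_{j-1}})z_j^w\|_q\le2^{-j}\delta .
\]
For martingale differences $\xi_j$ and $q\ge2$, Burkholder's inequality \cite{Bu} gives $\|\sum\xi_j\|_q^2\le C_q\sum\|\xi_j\|_q^2$. Thus, for all convex weights $c_j$, all signs $\varepsilon_j$ and all $w$,
\begin{equation}\label{burk}
\Big\|\sum_j\varepsilon_j\sqrt{c_j}\,z_j^w\Big\|_q\le\delta+C\Big(\sum_jc_j\|z_j^w\|_q^2\Big)^{1/2}.
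\end{equation}

The functions $w\mapsto\|z_j^w\|_q^2$ are continuous and uniformly bounded, and they tend to $0$ pointwise. So they tend to $0$ weakly in $C(S^{d-1})$. By Mazur's lemma, there are finitely supported convex weights for which the right side of \eqref{burk} is at most $2\delta$ for every $w$.

Now take random signs, and define a test field and a Riesz product by
\[
Z=\sum_j\varepsilon_j\sqrt{c_j}\,Z_j,\qquad G=\operatorname{Im}\prod_j\big(1+i\varepsilon_j\sqrt{c_j}\,G_j\big).
\]
Then $|G|\le e^{1/2}$ and $\E[\varepsilon_jG]=\sqrt{c_j}\,G_j$. By \eqref{T},
\[
c\le\sum_jc_j\langle TG_j,Z_j\rangle=\E\langle TG,Z\rangle\le C\delta .
\]
This is false for small $\delta$.
\end{proof}

\begin{lemma}\label{pbig}
If $p>1$ and $g\circ h\in\RS^{k,p}(U)$ for every $g\in C^k(I)$, then $h$ is laminated.
\end{lemma}
\begin{proof}
The choice $g(y)=y$ gives $h\in\RS^{k,p}(U)$. Let $E_w=\{\nabla h\in\R w\setminus\{0\}\}$. At most countably many of these sets have positive measure. Let $E_*$ be what remains of $\{\nabla h\ne0\}$ when those are removed.

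\emph{The set $E_*$ is null.} Put $Z_j=\mathbf 1_{E_*}e^{-ijh}(\nabla h/|\nabla h|)^{\otimes k}$. Since $|E_*\cap E_w|=0$ for every $w$, Lemma~\ref{osc} verifies the hypotheses of Lemma~\ref{key}. With $G(y)=e^{ijy}$ we obtain $\int_{E_*}|\nabla h|^k=0$.

\emph{Each $E_w$ is a union of whole sections.} Let $P$ be the conditional expectation given $w\cdot x$ on $U$. Put
\[
\zeta_j=\mathbf 1_{E_w}(\sgn\partial_wh)^ke^{-ijh},\qquad Z_j=(\zeta_j-P\zeta_j)w^{\otimes k}.
\]
By Lemma~\ref{osc}, $\zeta_j\to0$ weak$^*$. Hence $P\zeta_j=\pi_j(w\cdot x)$, where $|\pi_j|\le1$ and $\pi_j\to0$ weak$^*$. By construction, $R_{\pm w}(\zeta_j-P\zeta_j)=0$. For $w'\ne\pm w$, Lemma~\ref{osc} gives $R_{w'}\zeta_j\to0$. Also $R_{w'}P\zeta_j\to0$ pointwise and boundedly, because $w\cdot x$ has a density on each section $H_{w',t}$. Lemma~\ref{key} therefore gives
\[
\int_U(\partial_wh)^ke^{ijh}\,P\zeta_j\longrightarrow\int_{E_w}|\nabla h|^k .
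\]
The contribution of $U\setminus E_w$ to the left side is at most $\|R_w(\mathbf 1_{U\setminus E_w}(\partial_wh)^ke^{ijh})\|_1$, which tends to $0$ by Lemma~\ref{osc}. The contribution of $E_w$ is at most $\int_{E_w}|\nabla h|^kP\mathbf 1_{E_w}$. Thus $P\mathbf 1_{E_w}=1$ almost everywhere on $E_w$. In other words, $E_w=\{x\in U:w\cdot x\in J_w\}$ up to a null set, for some measurable $J_w\subset\R$.

For almost every $t\in J_w$ the tangential gradient vanishes on $H_{w,t}$, so $h$ is constant there. Discard the other values of $t$. This proves (a). For almost every $x\in E_w$, the point $w\cdot x$ is not isolated in $J_w$, and $\partial_wh(x)$ is a classical directional derivative. Let $t\to0$ with $w\cdot(x+tv)\in J_w$. Then $h(y+tv)=h(x+tv)$ for each $y$ in the section through $x$ and all small such $t$, which proves (b).
\end{proof}

\begin{lemma}\label{pone}
If $k\ge2$ and $f_b=(h-b)_+^{k-1}/(k-1)!$ belongs to $\RS^{k,1}(U)$ for almost every $b\in\R$, then $h$ is laminated.
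\end{lemma}
\begin{proof}
A linear combination of $k$ functions $f_b$ with $b<\min h$ equals $h$. So $h\in\RS^{k,1}(U)$, and $h$ is Lipschitz. Let $\nu=\sum_l|Q_l|$, with $Q_l$ from \eqref{chain}. This is a finite measure, and by \eqref{rep} it vanishes on $\Hd$-null sets.

Put $\Sigma_b=\{h=b\}$. By the coarea formula, for almost every $b$ we have $\Hd(\Sigma_b)<\infty$, and $h$ has a nonzero classical gradient at $\Hd$-almost every point of $\Sigma_b$. Set
\[
\omega_b=|\nabla h|^{-1}(\nabla h)^{\otimes k}\,\Hd|_{\Sigma_b}.
\]
Apply \eqref{chain} to mollifications of $(y-b)_+^{k-1}/(k-1)!$. By the coarea formula and Lebesgue differentiation, for almost every $b$ the first term converges to $\omega_b$ against a countable dense set of test fields. The lower derivatives of the mollified profile stay bounded on $I$. Hence, for almost every $b\in I$,
\begin{equation}\label{sing}
|\nabla^kf_b-\omega_b|\le C\nu .
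\end{equation}

Only countably many hyperplanes have positive $\nu$-measure, and each of them meets only countably many level sets in positive $\Hd$-measure. After discarding countably many $b$, we may therefore assume that $\nu(\Sigma_b)=0$, and that $\nu(H)=0$ for every section $H$ with $\Hd(H\cap\Sigma_b)>0$.

A set $\Sigma$ of finite $\Hd$-measure meets only countably many sections in positive measure. So only the point masses of $\mu$ contribute to the restriction of \eqref{rep} to $\Sigma$:
\[
\nabla^kf_b|_\Sigma=\sum_Ha_Hw_H^{\otimes k}\,\Hd|_{H\cap\Sigma}.
\]
Here $w_H$ is a unit normal, and $a_H$ does not depend on $\Sigma$. Take $\Sigma=\Sigma_b$ and use \eqref{sing}. Almost every point of $\Sigma_b$ then lies on one of countably many sections $H$ with $a_H\ne0$ and $\Hd(H\cap\Sigma_b)>0$. For such a section, take $\Sigma=H$ to get $\omega_b|_H=a_Hw_H^{\otimes k}\Hd|_H$.

It follows that $h=b$ on all of $H$, and that $\nabla h=\pm|a_H|^{1/(k-1)}w_H$ classically almost everywhere on $H$. These are Borel conditions on the section through a point, and they imply (a) and (b). By the coarea formula they hold almost everywhere on $\{\nabla h\ne0\}$.
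\end{proof}

\begin{theorem}[Rigidity]\label{rigid}
Let $\Omega\subset\R^d$ be open and convex, and let $(k,p)\ne(1,1)$. Let $\phi:\Omega\to\R^m$ be any map such that $g\circ\phi\in\RS^{k,p}(\Omega)$ for all $g\in\RS^{k,p}(\R^m)$. Then $\phi$ is continuous and weakly differentiable, and one of the following holds.
\begin{enumerate}[(i)]
\item $\phi$ is affine.
\item $\operatorname{rank}J_\phi\le1$ almost everywhere, and $\phi$ is constant on $(x+\ker J_\phi(x))\cap\Omega$ for almost every $x$ with $J_\phi(x)\ne0$. If $\Omega=\R^d$, then $\phi(x)=\gamma(w\cdot x)$ for a curve $\gamma$ and a unit vector $w$.
\end{enumerate}
Conversely, every affine map has a bounded Koopman operator.
\end{theorem}
\begin{proof}
The profile $\arctan$ shows that $\phi$ is continuous. Exhaust $\Omega$ by countably many bounded open convex sets $U$ with $\overline U\subset\Omega$. By Lemmas~\ref{pbig} and~\ref{pone}, $u\cdot\phi$ is laminated on $U$ for every $u\in\R^m$. Fix a countable dense set of vectors $u$. Almost every $x_0\in U$ is \emph{good}, meaning that (a) and (b) hold at $x_0$ for all these $u$ with $J_\phi(x_0)^\top u\ne0$. For a good point and $M=J_\phi(x_0)$, continuity extends (a) to every $u$ with $M^\top u\ne0$:
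\begin{equation}\label{perp}
u\cdot M(y-x_0)=0\ \Longrightarrow\ u\cdot(\phi(y)-\phi(x_0))=0\qquad(y\in U).
\end{equation}

Suppose that $\operatorname{rank}M\ge2$ at a good point. The set $U'=U\setminus(x_0+\ker M)$ is connected and dense in $U$. For $y\in U'$, the vectors $u$ with $M^\top u\ne0$ are dense in the orthogonal complement of $M(y-x_0)$. So \eqref{perp} gives
\[
\phi(y)-\phi(x_0)=c(y)M(y-x_0),
\]
with $c$ continuous on $U'$. Let $u$ be in our countable set, with $v=M^\top u\ne0$, and let $y\in U'\cap(x_0+v^\perp)$. Then $u\cdot\phi(y+tv)-u\cdot\phi(y)=c(y+tv)\,t|v|^2$. By (b), $|c|=1$ on this section. Because the rank is at least two, these sections are dense in $U$. Hence $c$ is constant and $\phi$ is affine on $U$. This gives (i) whenever the rank is at least two on a set of positive measure.

Otherwise, \eqref{perp} gives the first assertion of (ii). Let $\Omega=\R^d$ and let $\phi$ be nonconstant. If two of the hyperplanes in (ii) were not parallel, they would meet, and every other such hyperplane would meet one of them. Then $\phi$ would take a single value almost everywhere on $\{J_\phi\ne0\}$. This is impossible, since $J_\phi=0$ almost everywhere on a level set. So the hyperplanes have a common normal $w$, and $\phi$ depends only on $w\cdot x$.

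Finally, composition with $x\mapsto Wx+a$ sends each atom to a function of seminorm at most $\|W\|^{k-1/p}$.
\end{proof}

\begin{corollary}\label{brown}
The operator $\K_\phi:\RS^{1,2}(\R^m)\to\RS^{1,2}(\R^d)$ is bounded exactly in the following cases.
\begin{enumerate}[(i)]
\item $\phi(x)=Wx+a$. Then $\|\K_\phi\|=\|W\|^{1/2}$.
\item $\phi(x)=\gamma(w\cdot x)$, where $|w|=1$, $\gamma$ is locally absolutely continuous, and
\[
N=\sup_{|u|=1}\operatorname*{ess\,sup}_{y\in\R}\sum_{t:\,u\cdot\gamma(t)=y}|u\cdot\gamma'(t)|<\infty .
\]
Then $\|\K_\phi\|=N^{1/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{rigid}, only these two forms can occur. The operator norm can be computed on atoms. The derivative of an atom along any line has $L^2$ norm at most $1$, so $\|g(w\cdot x)\|_{1,2}=\|g'\|_2$. Case (i) follows by scaling. Case (ii) follows from the area formula
\[
\int g'(u\cdot\gamma)^2|u\cdot\gamma'|^2\,dt=\int g'(y)^2\sum_{u\cdot\gamma(t)=y}|u\cdot\gamma'(t)|\,dy,
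\]
first for smooth $g$ and then by density.
\end{proof}

\subsection{Bounds for invertible and injective weight matrices}
Theorem~\ref{rigid} rules out a layer-by-layer argument inside a ridge space. We now estimate the complexity of the networks directly. Fix $1<p<\infty$ and set
\[
r=\min(d,D-1),\qquad \beta=\Big(1-\frac1p\Big)\frac{r+1}{2r}.
\]
Thus $r=d-1$ for square weights, and $r=d$ if the width increases. Note that $\beta>1/2$ exactly when $p>r+1$. Constants $C,c$ depend only on $d,D,p$. At accuracy $\delta\in(0,1)$, the notation $a\lessapprox b$ means $a\le C\Lambda^C\log^C(4/\delta)\,b$.

\paragraph{Normal form.} Pad all layers to dimension $D$, and factor each $W_l$ by its singular value decomposition. In each layer, subtract the image of the origin and divide by the scale accumulated so far. Each diagonal factor and each activation then becomes a coordinatewise map that fixes $0$ and has slopes in $[1/\kappa,1]$. Apply it one coordinate at a time, and move the orthogonal factors to the end. We obtain $\phi-\phi(0)=A(\phi)O\psi$, where $O$ is orthogonal and $\psi$ is the last term of a finite recursion
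\begin{equation}\label{normal}
\psi_0(x)=(x,0),\qquad\psi_i=\psi_{i-1}+\tau_iw_i\rho_i(w_i\cdot\psi_{i-1}).
\end{equation}
Here $|w_i|=1$, and $\rho_i$ is $1$-Lipschitz with $\rho_i(0)=0$. Since $1-1/\kappa\le\log\kappa$, the weights $\tau_i\ge0$ satisfy $\sum_i\tau_i\le B:=1+D\log\Lambda$. Moreover,
\[
|x-x'|/\Lambda\le|\psi_i(x)-\psi_i(x')|\le|x-x'| .
\]
Let $\Psi$ be the set of all such maps $\psi$.

\begin{lemma}\label{code}
Let $S\subset\X$ be a $\delta$-separated set of $N$ points, and let $Q\ge1$. Suppose that for each $t\in[\delta,1]$, the set $S$ can be covered by $Qt^{-r}$ sets of diameter at most $t$. Then $\Psi$ has a $\delta$-cover in the uniform norm on $S$ whose log-cardinality is
\[
\lessapprox\delta^{-1}\big(Q^{1/r}N^{1-1/r}+N\delta\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We simulate \eqref{normal} by a few random threshold units, and we correct the noise along a short tree.

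\emph{The tree.} For $2^{-j}\ge\delta$, choose nested maximal subsets $S_0\subset S_1\subset\cdots$ of $S$ with mutual distances greater than $2^{-j}$. Join $S_0$ to a root at the origin. Join each new point of $S_j$ to a nearest point of $S_{j-1}$, and each remaining point to a nearest point of the last set. The height of the tree is $\ell\le C\log(4/\delta)$. Since $|S_j|\le\min(N,Q2^{jr})\le2^jQ^{1/r}N^{1-1/r}$, its edge lengths satisfy
\[
\mathcal L:=1+\sum_e(|e|+3\delta)\le C\big(\ell Q^{1/r}N^{1-1/r}+N\delta\big).
\]

\emph{The simulation.} Put $\eta=c\delta e^{-B}/(\ell+B)$ and $m=\sqrt{\mathcal L}/\eta$. Round $w_i$ to a point $\bar w_i$ of a fixed $\eta$-net of the sphere. For $b\in\eta\mathbb Z$ with $|b|\le\sqrt d+1$, let
\[
s_b(z)=\mathbf 1_{z>b}-\mathbf 1_{0>b},\qquad\alpha_{ib}=\rho_i(b+\eta)-\rho_i(b).
\]
Then $|\alpha_{ib}|\le\eta$, and $\sum_b\alpha_{ib}s_b(z)$ is within $\eta$ of $\rho_i(z)$ for $|z|\le\sqrt d+1$. Let $\xi_{ib}$ be independent Poisson variables with means $m\tau_i|\alpha_{ib}|$. Starting from $y_0=\psi_0$, define on the vertices
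\[
\Delta_i(x)=\frac{\bar w_i}{m}\sum_b\sgn(\alpha_{ib})\,\xi_{ib}\,s_b(\bar w_i\cdot y_{i-1}(x)),\qquad
M_i=\sum_{l\le i}(\Delta_l-\E_{l-1}\Delta_l),
\]
where $\E_{l-1}$ conditions on the earlier steps. For an edge $e$ from $x$ to its parent $x'$, put $M_i(e)=M_i(x)-M_i(x')$.

Each edge carries a register $T_i(e)$, initially zero. If $|M_i(e)-T_{i-1}(e)|>2\eta$, reset the register to a point of $(\eta/\sqrt D)\mathbb Z^D$ within $\eta$ of $M_i(e)$. Otherwise leave it unchanged. Complete step $i$ by setting
\[
y_i(x)=\psi_0(x)+\sum_{l\le i}\Delta_l(x)-\sum_{e\text{ on the path from }x\text{ to the root}}T_i(e).
\]

\emph{Accuracy.} Both $y_i$ and $M_i$ vanish at the root. So $y_i$ is within $2\ell\eta$ of $\psi_0+\sum_{l\le i}\E_{l-1}\Delta_l$. As long as the errors $e_l=\max_S|y_l-\psi_l|$ are at most $1$, they satisfy
\[
e_i\le2\ell\eta+\sum_{l\le i}\tau_l(e_{l-1}+C\eta).
\]
Induction gives $e_i\le(2\ell+CB)e^B\eta\le\delta$, for every step and every outcome.

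\emph{Description length.} At most $(|e|+3\delta)/\eta$ thresholds separate the two ends of an edge $e$ at any step. So the conditional variance of the $i$-th increment of $M(e)$ is at most $\tau_i(|e|+3\delta)/m$. Before each reset, $M(e)$ has moved by more than $\eta$ since the previous reset or the start. Martingale increments between stopping times are orthogonal, so the expected total number of resets is at most $B\mathcal L/(m\eta^2)=Bm$. The expected number of Poisson points is at most $CBm$.

Fix an outcome with at most $CBm$ events of these two kinds. In it, all registers are bounded by $CB$. Record a Poisson point by $(\bar w_i,b,\sgn\alpha_{ib})$, record a reset by its edge and new value, and mark the first event of each step. Steps without events do not change $y$. The ordered list of records therefore determines the final $y$, whatever the depth. The tree, $m$ and $\eta$ do not depend on the network, and there are at most $(CNB/\eta)^{CBm}$ lists. Since $N\le C\delta^{-d}$, the claim follows.
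\end{proof}

For $0<V\le C$, let $\G_V$ be the class of functions $\rho(w\cdot\psi)$, where $\psi\in\Psi$, $|w|=1$, and $\rho:\R\to[0,\infty)$ is $1$-Lipschitz with $|\{\rho>0\}|\le V$.

\begin{lemma}\label{fat}
If $\delta>V$, then $\fat_\delta(\G_V)=0$. Otherwise,
\[
\fat_\delta(\G_V)\lessapprox(V/\delta)^{1/(r+1)}\delta^{-2r/(r+1)} .
\]
\end{lemma}
\begin{proof}
Let $S$ be $\delta$-shattered, with $N\ge1$ points. The functions are $1$-Lipschitz, so $S$ is $\delta$-separated. They are nonnegative, so the levels are at least $\delta$. Hence a single function $\rho(w\cdot\psi)$ is at least $2\delta$ on all of $S$. In particular, $\delta\le V$.

A $\delta$-separated subset of $\{\rho\ge2\delta\}$ has at most $V/\delta$ points. So $\psi(S)$ lies in at most $V/\delta$ slabs of width $2\delta$, inside the ball of radius $\sqrt d$. If $D=d$ and $t\in[\delta/4,1]$, cover these slabs by $C\Lambda^d(V/\delta)t^{-(d-1)}$ cubes of diameter $t/\Lambda$. Their preimages have diameter at most $t$. If $D>d$, cover $\X$ itself by $Ct^{-d}$ cubes. In both cases Lemma~\ref{code} applies at accuracy $\delta/4$, with $Q=C\Lambda^dV/\delta$.

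Approximating $w$ within $\delta/(4\sqrt d)$, and $\rho$ within $\delta/4$ on $[-\sqrt d-1,\sqrt d+1]$, adds $C/\delta$ to the log-cardinality. We obtain a cover of $\G_V$ on $S$ of radius less than $\delta$. It must have at least $2^N$ elements. Thus
\[
N\lessapprox\delta^{-1}\big(Q^{1/r}N^{1-1/r}+N\delta\big)^{1/2}.
\]
Solving for $N$, and using $2r/(r+1)\ge1$, gives the result.
\end{proof}

\begin{theorem}[Rademacher complexity at unlimited depth]\label{rate}
For $A>0$, $\Lambda>1$ and $n\ge2$,
\[
\Rad(\F_p(A,\Lambda))\le C\Lambda^CA^{1-1/p}\cdot
\begin{cases}n^{-1/2},&p>r+1,\\ n^{-\beta}\log^Cn,&p\le r+1,\end{cases}
\]
and
\[
\Rad(\F_p(A,\Lambda))\ge c_\Lambda A^{1-1/p}\,n^{-\min(\beta,1/2)},
\]
where $c_\Lambda>0$ depends only on $d,D,p,\Lambda$.
\end{theorem}
\begin{proof}
The seminorm of the head is invariant under shifts and rotations, and dilation by $A$ multiplies it by $A^{1-1/p}$. We may therefore normalize the scale.

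\emph{Upper bound.} Taking a closed convex hull does not change $\Rad$. So it suffices to treat the class $\F'$ of functions $g(w\cdot\psi)$ with $\psi\in\Psi$, $|w|=1$, $g(0)=0$ and $\|g'\|_p\le1$. Only the values of $g$ on $[-\sqrt d,\sqrt d]$ matter. By H\"older's inequality we may thus assume $p\le2r+1$.

For $\lambda\ge1$, let $g_\lambda(z)=\inf_y\{g(y)+\lambda|z-y|\}$. This function is $\lambda$-Lipschitz and increases with $\lambda$. Since $|g(y)-g(z)|\le|y-z|^{1-1/p}$, we have $0\le g-g_\lambda\le\lambda^{1-p}$. If $g_\lambda(z)<g(z)$, then $z$ is an endpoint of an interval on which the mean of $|g'|^p$ exceeds $\lambda^p$. By the Hardy--Littlewood maximal inequality, such points have measure at most $C\lambda^{-p}$. Therefore
\[
(g_{2\lambda}-g_\lambda)(w\cdot\psi)\in3\lambda\,\G_V,\qquad V=C\lambda^{-p}.
\]
After adding a fixed constant and modifying it outside $[-\sqrt d,\sqrt d]$, the function $g_1$ gives an element of $\G_C$.

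Let $0<\gamma<1$. Summing over dyadic $\lambda$, we can write each member of $\F'$, up to an error $\gamma/2$, as a fixed constant plus $C\log(4/\gamma)$ such terms. Cover each term at accuracy $\gamma'=c\gamma/\log(4/\gamma)$, using \eqref{mv} and Lemma~\ref{fat} with $\delta=c\gamma'/\lambda$. A term contributes only if $\delta\le V$, that is, if $\lambda\le(C/\gamma')^{1/(p-1)}$. Its entropy is then
\[
\lessapprox(\lambda^{1-p}/\gamma')^{1/(r+1)}(\lambda/\gamma')^{2r/(r+1)} .
\]
This is nondecreasing in $\lambda$, because $p\le2r+1$. At the largest $\lambda$ it is $C\gamma'^{-1/\beta}$. Hence $\log\mathcal N_2(\F',\gamma)\lessapprox\gamma^{-1/\beta}$. Apply \eqref{dudley}, with $\alpha\to0$ if $\beta>1/2$ and with $\alpha=n^{-\beta}$ otherwise.

\emph{Lower bound.} Repeating one sample point gives $cn^{-1/2}$. Adding sample points at the origin shows that $n\Rad$ is nondecreasing. It remains to prove the bound $n^{-\beta}$ for $n=K^r$ with $K$ large.

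Let $x_1,\dots,x_n$ be the grid $\{1/K,\dots,1\}^r$, padded with zeros. Since $r<D$, the last coordinate of each point in $\R^D$ is zero. Write $\|\cdot\|_n$ for the empirical $L^2$ norm, and put $a=K^{-(r+1)/2}$. We will move these points off their hyperplane by about $a$, in correlation with the random signs.

Fix a nonzero $\chi\in C_c^\infty(-1,1)$ with $\|\chi'\|_1\le1/2$ and vanishing moments up to order $r$. Its autocorrelation $\theta$ has these vanishing moments too. For $v$ uniform on $S^{r-1}$,
\[
|\E\,\theta(v\cdot y)|\le C(1+|y|)^{-r-1}.
\]
For $r=1$ this follows from compact support. For $r\ge2$ it follows by Taylor expansion of the density of $v_1$ at $0$. The bound is summable over $\mathbb Z^r$, so the matrix $(\E\,\theta(Kv\cdot(x_i-x_j)))_{ij}$ has norm at most $C$. By the law of large numbers, there are directions $v_1,\dots,v_m$ such that the functions
\[
\chi_i(l,t)=\chi(Kv_l\cdot x_i-t)
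\]
have a Gram matrix of norm at most $C$. Here $l$ carries normalized counting measure and $t$ carries Lebesgue measure.

Given the signs, define
\[
Y=\sum_i\varepsilon_i\chi_i,\qquad\rho_l(z)=\frac1K\int\sgn Y(l,t)\,\chi(Kz-t)\,dt .
\]
Each $\rho_l$ is smooth, compactly supported and $\frac12$-Lipschitz. Since $Y$ is supported in $|t|\le CK$, the bound on the Gram matrix gives
\begin{equation}\label{bessel}
\Big\|\frac1m\sum_ls_l\rho_l(v_l\cdot x)\Big\|_n\le\frac{C\sqrt K}{K\sqrt n}=Ca\qquad\text{whenever }|s_l|\le1 .
\end{equation}
A slab of width $2/K$ contains at most $CK^{r-1}$ grid points. By Khintchine's inequality, $\E|Y|\ge c(\sum_i\chi_i^2)^{1/2}\ge cK^{-(r-1)/2}\sum_i\chi_i^2$. Hence, for each $l$,
\begin{equation}\label{corr}
\E\,\frac1n\sum_i\varepsilon_i\rho_l(v_l\cdot x_i)=\frac1{nK}\int\E|Y(l,t)|\,dt\ge ca .
\end{equation}

Let $u_l=(v_l,0,\dots,0,1)\in\R^D$ and $0<\tau\le1/2$. Define
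\[
\psi_0(x)=(x,0),\qquad\psi_l=\psi_{l-1}+\frac\tau m\,u_l\,\rho_l(u_l\cdot\psi_{l-1}).
\]
In an orthonormal frame containing $u_l/\sqrt2$, each step is an activation with slopes in $[1-\tau/m,1+\tau/m]$. So $\psi_m$ is a network with isometric weights, scale at most $e^\tau$, and distortion at most $e^{3\tau}$. On the sample,
\[
\Big\|\psi_l-\psi_0-\frac\tau m\sum_{j\le l}u_j\rho_j(v_j\cdot x)\Big\|_n\le\tau\max_{j<l}\|\psi_j-\psi_0\|_n .
\]
Together with \eqref{bessel}, this gives $\max_l\|\psi_l-\psi_0\|_n\le C\tau a$, so the displayed error is at most $C\tau^2a$. By \eqref{corr}, the last coordinate $h$ of $\psi_m$ satisfies
\[
\|h\|_n\le C\tau a,\qquad\E\,\frac1n\sum_i\varepsilon_ih(x_i)\ge(c\tau-C\tau^2)a .
\]

Fix $\tau$ so small that $e^{3\tau}\le\Lambda$ and the last expression is at least $c\tau a/2$. Let $g$ be the truncation to $[-Ta,Ta]$. Then $\frac1n\sum_i|h-g\circ h|(x_i)\le\|h\|_n^2/(Ta)$. For a large constant $T$, the function $g\circ h$ therefore retains an expected correlation of at least $c\tau a/4$. Subtracting $g(h(0))$ costs at most $Ta/\sqrt n$. Finally, dividing by $\|g'\|_p=(2Ta)^{1/p}$ gives $\Rad\ge c_\Lambda a^{1-1/p}=c_\Lambda n^{-\beta}$.
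\end{proof}

The upper bound is a product over the layers. It therefore defines a space on which the Koopman argument works.

\begin{corollary}\label{space}
Let $1<p<\infty$ and $p\ne d$. There is a seminormed space $\mathcal E$ of functions on $\R^d$ with the following three properties, for some constant $C$, if and only if $p>d$.
\begin{enumerate}[(i)]
\item $\|g\|_{\mathcal E}\le\|g\|_{1,p}$ for all $g\in\RS^{1,p}(\R^d)$.
\item $\|\K_\theta\|_{\mathcal E\to\mathcal E}\le\Lip(\theta)^{1-1/p}\kappa(\theta)^C$ for every shift, invertible matrix and bi-Lipschitz activation $\theta$, where $\kappa=1$ for shifts.
\item $\Rad(\{f-f(0):\|f\|_{\mathcal E}\le1\})\le C/\sqrt n$ for all $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $D=d$, so $r+1=d$. If $p>d$, let the seminorm be the gauge of the convex hull of all functions
\[
A(\phi)^{-(1-1/p)}\Lambda(\phi)^{-C}\,g\circ\phi,\qquad\|g\|_{1,p}\le1 .
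\]
The identity network gives (i). Scale and distortion are multiplicative, which gives (ii). For (iii), apply Theorem~\ref{rate} to each range $2^j\le\Lambda(\phi)<2^{j+1}$. The resulting series converges when $C$ is large.

Conversely, (i) and (ii) place $\F_p(1,2)$ in a multiple of the class in (iii). For $p<d$ this contradicts the lower bound of Theorem~\ref{rate}.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item By Theorem~\ref{rigid}, no non-affine scalar activation, applied coordinatewise in dimension $d\ge2$, preserves the Brownian space. So the operator inequality in \cite[Remark 2(i)]{M25} does not hold. The theorem applies to arbitrary maps, so grouping several layers does not help.

\item The Rademacher bound in that remark, read with the factor $n^{-1/2}$ and a constant independent of depth, fails for $d\ge3$. For each $n$, this already happens with orthogonal weights and one smooth activation shared by all neurons. To see this, place the finitely many profiles of our lower bound in distant windows of a single function, and let the biases select either a profile or an empty window. The product in \cite{M25} then stays below $e^{(2d+1)\tau}$, while the complexity is at least a constant times $n^{-d/(4d-4)}$.

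\item Lemma~\ref{pone} and the proof of Theorem~\ref{rigid} give a general depth separation. If a continuous $h:\R^d\to\R$ is not a ridge function, then for a non-null set of thresholds $b$, the function $(h-b)_+$ lies outside the Barron space of some ball.

\item The exception $(k,p)=(1,1)$ is necessary. Let $\ell_0>0$ and $\ell_1$ be affine on $\Omega$. Up to a constant, $g(\ell_1/\ell_0)=\int g'(t)\mathbf 1_{\ell_1>t\ell_0}\,dt$ is a superposition of half-spaces. So projective maps act boundedly on $\RS^{1,1}$.

\item Suppose several tasks share $\phi$, and their heads satisfy $\|g_t\|_{1,p}\le B_t$. By subadditivity, the vector-valued complexity of \cite{M25} is at most $\sum_tB_t$ times the upper bound in Theorem~\ref{rate}.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec5}
The function spaces of shallow networks are rigid under composition. On the Brownian and Barron spaces, every nonlinear map with a bounded Koopman operator has rank at most one. Well-conditioned networks of unlimited depth nevertheless generalize under first-derivative assumptions. For square weights, the rate $n^{-1/2}$ holds when the profiles of the head have a derivative in $L^p$ with $p>d$, and a slower polynomial rate is sharp when $p<d$.

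Three questions remain open. We have not determined the logarithmic factors for $p\le r+1$, and hence not the endpoint $p=d$ of Corollary~\ref{space}. Our constants depend on the width $D$, and we have not optimized this dependence. Finally, the lower bound uses samples that a network places near a hyperplane, and better rates may hold for regular input distributions.

\end{document}
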